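# The Endorsement Problem for Ought-implies-Can and the Extensions of Deontic STIT Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Berkel and Lyon placed ten readings of Ought-implies-Can (OiC) in a lattice of deontic STIT logics in order to determine which readings commit one to which others. This paper treats that *endorsement problem* for arbitrary axiom schemes of their language. We show that, for any finite number of agents, every normal extension of the traditional logic of dominance ought has the exponential finite model property and is canonical. Moreover, every axiom has a computable first-order correspondent on the frames of that logic. For two or more agents, endorsement over it is $\mathsf{coNEXP}^{\mathsf{NP}}$-complete, and the boundary is sharp: a logic of the lattice has these properties exactly when its ideal worlds lie within the moment and are closed under choices. Without closure under choices, one two-agent OiC principle with a single occurrence of 'ought' (and auxiliary atoms) yields an undecidable logic, and another yields a Kripke incomplete logic.

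**Keywords:** Deontic logic, STIT logic, Ought implies can, Finite model property, Correspondence theory, Undecidability

## 1 Introduction

The logic of 'Seeing To It That' (henceforth, STIT) analyzes agency in terms of the independent choices of several agents [2]. Its traditional deontic extension is Horty's logic of dominance ought [16], which Murakami axiomatized and proved decidable [20]. This logic has since received a relational semantics [4] and a terminating proof-search procedure [17]. Anyone who holds a metaethical principle that it does not validate must, however, work in a proper extension, to which these results no longer apply.

The debate on *Ought-implies-Can* (henceforth, OiC) is a rich source of metaethical principles. Van Berkel and Lyon [5] formalize ten readings of OiC (see also [3]). They introduce logics $\mathsf{DS}_n\mathsf X$, where $\mathsf X$ ranges over the subsets of four frame conditions **D2**–**D5**, and locate each reading in the resulting lattice. From this they extract an *endorsement principle*, which says what else the proponent of a reading has to accept. The method needs a suitable frame condition and a completeness theorem for each reading, and they propose the study of further readings as future work. This raises a general question. Does every principle have a frame condition for which its logic is complete, and can we decide what it commits us to?

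This work answers the question with three contributions. First, the answer is affirmative for *all* principles if ideal worlds lie within the moment (**D3**) and are closed under choices (**D4**), as in Horty's logic. Every normal extension then has the exponential finite model property and is canonical, and every formula has a computable first-order correspondent (Sect. 3). The shape and depth of the axioms are unrestricted, and any finite number of agents is allowed.

Second, completeness, correspondence, and decidability all fail without **D4** once there are two agents (Sect. 4). The counterexamples have the form $\otimes_1p\to\chi$, where $\chi$ has auxiliary atoms but no deontic operator. They work even in the presence of **D2**, **D3**, and **D5**. Condition **D4** is what identifies 'it ought to be for $i$' with '$i$ ought to see to it' [5], so this philosophical distinction turns out to be a boundary of decidability.

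Last, for two or more agents we classify all the logics $\mathsf{DS}_n\mathsf X$ and show that endorsement is $\mathsf{coNEXP}^{\mathsf{NP}}$-complete wherever it is decidable (Sect. 5). We also show that Horty's logic then has continuum many normal extensions, whereas all normal extensions of non-deontic STIT are finitely axiomatizable and decidable.

The closest earlier results concern two agents and no obligations, in which case STIT is the product logic $\mathsf{S5}^2$ [1]. Bezhanishvili showed that its proper normal extensions are locally tabular, and so have the finite model property [6]. Bezhanishvili and Hodkinson showed that they are finitely axiomatizable [7]. Our construction borrows the Latin-square labelling used in the study of $\mathsf{S5}^2$ and the idea of 'kings' from two-variable logic [14].

## 2 Deontic STIT Logic and Endorsement

### 2.1 Frames and Logics

We recall the setting of [5]. Fix $Ag=\{1,\dots,n\}$. Formulae are built from atoms with the Boolean connectives and the operators $\Box$ ('it is settled that'), $[i]$ ('$i$ sees to it that'), and $\otimes_i$ ('it ought to be for $i$ that'). The duals are $\Diamond$, $\langle i\rangle$, and $\ominus_i$.

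**Definition 2.1 (The logics $\mathsf{DS}_n\mathsf X$).** A $\mathsf{DS}_n$-*frame* is a non-empty set $W$ with relations $R_\Box$, $R_{[i]}$, $R_{\otimes_i}$ satisfying the following for all agents:

- **C1** $R_\Box$ is an equivalence relation.
- **C2** $R_{[i]}\subseteq R_\Box$ is an equivalence relation.
- **C3** If $u_1,\dots,u_n\in R_\Box(w)$, then $\bigcap_iR_{[i]}(u_i)\neq\emptyset$.
- **D1** If $R_\Box wv$ and $R_{\otimes_i}wu$, then $R_{\otimes_i}vu$.

A $\mathsf{DS}_n\mathsf X$-*frame* also satisfies, for all agents, a set $\mathsf X$ of the following conditions:

- **D2** $R_{\otimes_i}(w)\neq\emptyset$.
- **D3** $R_{\otimes_i}(w)\subseteq R_\Box(w)$.
- **D4** $R_{\otimes_i}(w)$ is a union of $R_{[i]}$-classes.
- **D5** $R_{\otimes_i}(w)$ includes some $R_{[i]}$-class.

Each operator is interpreted as the box of its relation. The logic $\mathsf{DS}_n\mathsf X$ is the set of formulae valid on all $\mathsf{DS}_n\mathsf X$-frames.

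The $R_\Box$-classes are *moments*, the $R_{[i]}$-classes are *$i$-choices*, and the members of $R_{\otimes_i}(w)$ are *$i$-ideal* at the moment of $w$. Choices of different agents are always counted as different. A *cell* is the intersection of one choice of each agent at a moment. By **C3**, cells are non-empty. Horty's logic is $\mathsf{DS}_n\{\mathbf{D2},\mathbf{D3},\mathbf{D4}\}$ [4,5].

### 2.2 Principles and their Endorsement

**Definition 2.2 (Endorsement).** For a logic $L$ and a set $\Gamma$ of formulae, $L\oplus\Gamma$ is the closure of $L\cup\Gamma$ under modus ponens, necessitation, and substitution. Such logics are the *normal extensions* of $L$. We say that $\Gamma$ *endorses* $\beta$ over $L$ if $\beta\in L\oplus\Gamma$. The *endorsement problem* of $L$ asks whether a given finite $\Gamma$ endorses a given $\beta$.

A *descriptive OiC principle* is a formula $\otimes_ip\to\chi$ in which $\chi$ contains no deontic operator. Atoms other than $p$ may occur in $\chi$.

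Seven of the ten readings of [5] are descriptive, up to propositional rearrangement. So is $\otimes_1p\to(\Diamond[2]q\to\Diamond(p\wedge q))$, which says that nothing another agent can enforce makes a duty impossible. A conjunction of descriptive principles for one agent is equivalent to a single such principle.

**Example 2.3.** Def. 2.2 is finer than a comparison of positions in the lattice. In [5], both $\mathsf{OiA}$, i.e. $\otimes_ip\to\Diamond[i]p$, and $\mathsf{OiCtrl}^*$, i.e. $(\otimes_ip\wedge\Diamond[i]\neg p)\to(\Diamond[i]p\wedge\Diamond[i]\neg p)$, are placed at $\mathsf{DS}_n\{\mathbf{D3},\mathbf{D5}\}$. Yet a frame with two worlds, one choice per agent, and one ideal world validates only the latter.

Other readings lie outside the lattice altogether. For instance, $\otimes_ip\to(\Diamond\neg p\to\Diamond[i]\neg p)$ says that a violable duty can be violated at will. Given **D3** and **D4**, it is valid exactly when every non-ideal $i$-choice is a singleton.

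**Lemma 2.4.** *Let $L$ be a normal extension of $\mathsf{DS}_n\mathsf X$. The canonical frame of $L$ satisfies **C1**–**C3**, **D1**, and whichever of **D3** and **D4** belong to $\mathsf X$. For any two distinct $i$-choices, some formula $[i]\psi$ is true throughout the first and false throughout the second.*

*Proof.* Conditions **C1**, **C2**, **D1**, **D3**, and **D4** correspond to Sahlqvist formulae: the $\mathsf{S5}$ axioms, $\Box p\to[i]p$, $\ominus_ip\to\Box\ominus_ip$, $\Box p\to\otimes_ip$, and $\otimes_ip\to\otimes_i[i]p$. These are canonical [8].

For **C3**, let $u_1,\dots,u_n$ lie in one moment. Since $\bigwedge_i\Diamond[i]p_i\to\Diamond\bigwedge_ip_i$ belongs to $L$, the set $\bigcup_i\{\psi:[i]\psi\in u_i\}$ is consistent. Any maximal consistent extension of it lies in $\bigcap_iR_{[i]}(u_i)$.

Finally, if $R_{[i]}uv$ fails, there is a $\psi$ with $[i]\psi\in u$ and $\psi\notin v$. Then $[i]\psi\notin v$. ∎

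## 3 Finite Frames and Correspondence for Arbitrary Principles

Filtration does not preserve the validity of arbitrary axioms, but bounded morphisms do. We therefore keep the frame of a counter-model fixed and change its *valuation*, until the model has a small bounded morphic image.

### 3.1 Choice Structures

**Definition 3.1 (Choice structures).** A *choice structure* is a $\mathsf{DS}_n\{\mathbf{D3},\mathbf{D4}\}$-frame with one moment. It is thus given by $n$ independent partitions of a set $W$ and, for each agent, a set of *ideal choices*.

A *reduction* between choice structures is a surjection that, for every $i$, maps each $i$-choice onto an $i$-choice and the set of $i$-ideal worlds onto the set of $i$-ideal worlds.

A family of *admissible sets* is a Boolean algebra of subsets of $W$ that is closed under each $\langle i\rangle$, and in which any two distinct $i$-choices are separated by an admissible union of $i$-choices.

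Reductions are exactly the surjective bounded morphisms. Formulae $\Box\psi$ and $\otimes_i\psi$ hold everywhere or nowhere in a choice structure. Hence all truth sets are admissible if the valuation is.

By **D3**, each moment of a $\mathsf{DS}_n\{\mathbf{D3},\mathbf{D4}\}$-frame is a generated subframe and a choice structure. We use two families of admissible sets: the full power set and, on a moment of a canonical model, the truth sets of formulae (Lem. 2.4).

**Definition 3.2 (Marked structures).** A *marked structure* is a finite choice structure $G$ with a set of distinguished choices, called *kings*, such that every cell lying in two or more non-king choices is a singleton. A choice structure $F$ *fits* $G$ if there are surjections $h_i$ from the $i$-choices of $F$ to those of $G$ such that:

- **F1** Each king has exactly one preimage.
- **F2** $h_i$ maps the set of ideal $i$-choices onto the set of ideal $i$-choices.
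- **F3** $|c_1\cap\dots\cap c_n|\ge|h_1(c_1)\cap\dots\cap h_n(c_n)|$ for every cell of $F$.

**Lemma 3.3.** *(a) If $F$ fits $G$, then there is a reduction from $F$ to $G$. (b) From $G$ one can compute an $\exists^*\forall^*\exists^*$-sentence, with equality, that holds in a choice structure iff it fits $G$.*

*Proof.* (a) By **F3**, we can map each cell of $F$ onto the corresponding cell of $G$. As all $h_j$ are surjective, each $i$-choice $c$ is then mapped onto $h_i(c)$. Condition **F2** takes care of the ideal worlds.

(b) We claim that $F$ fits $G$ iff we can pick, for each choice $d$ of $G$, a choice $c_d$ of the same agent in $F$ so that:

1. The $c_d$ are distinct, and $c_d$ is ideal iff $d$ is.
2. $|\bigcap_ic_{d_i}|\ge|\bigcap_id_i|$ for every cell $\bigcap_id_i$ of $G$.
3. Every $i$-choice $c$ that is not $c_e$ for a king $e$ *suits* some non-king $i$-choice $d$. This means that $d$ is ideal if $c$ is, and that $|c\cap\bigcap_{j\ne i}c_{d_j}|\ge|d\cap\bigcap_{j\ne i}d_j|$ for all tuples $(d_j)_{j\neq i}$ of kings of the other agents.

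Given the $h_i$, pick $c_d\in h_i^{-1}(d)$, taking an ideal choice if $d$ is ideal. Conversely, put $h_i(c_d)=d$ and send every other choice to a non-king that it suits. Then **F1** and **F2** hold. Condition **F3** follows from 2 and 3 if at most one image is a non-king, and is trivial otherwise.

To express 1–3 in first-order logic, represent choices by worlds. The $i$-choice of $x$ is ideal iff $R_{\otimes_i}xx$, and a lower bound on the size of a cell is an existential formula. ∎

### 3.2 Small Quotients

**Theorem 3.4 (Small quotients).** *Let $\varphi$ have $s$ subformulae, and let $F$ be a choice structure in which $\varphi$ is refuted under an admissible valuation. Then there is a marked structure $G$ with at most $2^{6n^2s^2}$ worlds such that:*

1. *$\varphi$ is refutable in $G$;*
2. *$F$ fits $G$;*
3. *some reduction from $F$ to $G$ has admissible fibres.*

*In particular, $G$ validates every formula that holds throughout $F$ under all admissible valuations.*

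*Proof.* Let $\Sigma$ be the set of subformulae of $\varphi$ and put $N=2^s$. The *type* $\mathrm{tp}(w)$ is the set of members of $\Sigma$ true at $w$. The *profile* of a choice $c$ is $\mathrm{pr}(c)=\bigcap_{w\in c}\mathrm{tp}(w)$. Fix a linear order on types.

A *class* consists of all choices of one agent with a given profile. We identify a set of choices with its union. Each agent has at most $N$ classes. They are admissible, being Boolean combinations of truth sets of formulae $[i]\psi$. A *zone* is the intersection of one class of each agent, and $T(w)$ is the set of types realized in the zone of $w$.

*(1) Relabelling.* Suppose that $\lambda$ assigns a type to each world so that:

- **L1** $\lambda(w)\in T(w)$ for every $w$.
- **L2** For each choice $c$ and each $\psi\in\Sigma\setminus\mathrm{pr}(c)$, some $w\in c$ has $\psi\notin\lambda(w)$.

We claim that, under the valuation $V'(p)=\{w:p\in\lambda(w)\}$, a formula $\psi\in\Sigma$ is true at $w$ iff $\psi\in\lambda(w)$.

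By **L1**, $\mathrm{pr}(c)\subseteq\lambda(w)$ whenever $w\in c$. With **L2**, this gives $\bigcap_{w\in c}\lambda(w)=\mathrm{pr}(c)$. We proceed by induction. The Boolean cases hold because every label is a type.

If the claim holds for $\psi$, then $\psi$ is true throughout the same choices under both valuations. Each of $[i]$, $\Box$, and $\otimes_i$ quantifies over a union of choices of $F$; for $\otimes_i$ this is where **D3** and **D4** are used. Hence $[i]\psi$, $\Box\psi$, and $\otimes_i\psi$ keep their old truth sets. These sets are unions of zones. So, by **L1**, any such formula in $\Sigma$ is true at $w$ iff it belongs to $\lambda(w)$. This proves the claim.

*(2) Kings and records.* Call a class *small* if it has fewer than $N$ choices, and *large* otherwise. The members of small classes are the *kings* of $F$. Each agent has fewer than $N^2$ kings. Every king is admissible, since it can be separated from the finitely many other members of its class.

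Let $c$ be a non-king $i$-choice. Its *pattern* is the set of pairs $(\kappa,t)$ such that $\kappa$ consists of one king for each agent $j\neq i$, and the type $t$ is realized in the cell $c\cap\bigcap\kappa$. There are finitely many patterns. The non-king $i$-choices with a given pattern form an admissible set, because each condition on $(\kappa,t)$ is expressed by applying $\langle i\rangle$ to an admissible set.

For each agent and each pattern, we select a subset of the pattern, its *record*, in two rounds:

- **R1** For every $\psi\in\Sigma$ that is missing from some type in the pattern, select one pair whose type misses $\psi$.
- **R2** Suppose that $r$ is a king and that $\psi\in\Sigma$ fails at some world of $r$ lying in exactly one non-king choice. Designate one such world for $(r,\psi)$, and enlarge the record of that non-king choice's pattern to the whole pattern.

The record of a choice is the record of its pattern. There are at most $N^{2n-1}$ pairs $(\kappa,t)$ per agent. Round **R1** selects at most $s$ of them, and round **R2** affects at most $snN^2$ patterns. So each agent has at most $N^{2ns}+snN^2\le2N^{3ns}$ records.

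*(3) Pieces.* Divide every small class into single choices. Divide every large class according to records. If this gives fewer than $N$ parts, use separation to split parts further until there are $N$. Call the resulting admissible sets *pieces*, and number the pieces of each large class $0,1,2,\dots$. Each agent has at most $N\cdot2N^{3ns}\le N^{5ns}$ pieces. A *box* is the intersection of one piece of each agent.

*(4) The labelling.* We define $\lambda(w)$ according to the number of non-king choices containing $w$.

- *None.* Put $\lambda(w)=\mathrm{tp}(w)$.
- *Exactly one.* Let the cell of $w$ be $c\cap\bigcap\kappa$, and let $S$ be the set of types $t$ with $(\kappa,t)$ in the record of $c$. If $\mathrm{tp}(w)\in S$, put $\lambda(w)=\mathrm{tp}(w)$. Otherwise, let $\lambda(w)$ be the least member of $S$, or of $T(w)$ if $S=\emptyset$.
- *Two or more.* For each zone, fix a list $t_0,\dots,t_{N-1}$ of all its types, with repetitions if necessary. Let $i<j$ be the first two agents whose choices at $w$ are non-kings, and let $a$ and $b$ be the numbers of their pieces. Put $\lambda(w)=t_{(a+b)\bmod N}$.

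Condition **L1** is immediate. For **L2**, let $\psi$ fail at $w\in c$ under the old valuation. In the first case, $w$ keeps its type.

In the second case, suppose that $c$ is the non-king. By **R1**, its record contains a pair $(\kappa,t)$ with $\psi\notin t$. Some world of $c\cap\bigcap\kappa$ has type $t$ and keeps it. If $c$ is a king instead, the world designated for $(c,\psi)$ in **R2** keeps its type.

In the third case, one of $i$ and $j$, say $j$, is not the owner of $c$. Keep the choices at $w$ of all agents other than $j$, and let the $j$-choice range over pieces $0,\dots,N-1$ of its class. The resulting cells are non-empty and lie in $c$. They receive all the labels $t_0,\dots,t_{N-1}$, one of which is $\mathrm{tp}(w)$.

*(5) The quotient.* On each box, $\lambda(w)$ depends only on $\mathrm{tp}(w)$. Thus, for each box $B$ and type $t$, the set $B\cap\lambda^{-1}(t)$ is admissible.

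Moreover, every label occurring in a box occurs in each of its cells. In the first case, the box is one cell. In the second, every cell carries exactly the labels in $S$, or the common default label. In the third, $\lambda$ is constant on the box.

Let the worlds of $G$ be the pairs $(B,t)$ such that $t$ labels a world of $B$. Two pairs lie in the same $i$-choice iff their boxes have the same $i$-piece. This choice is ideal iff the piece contains an ideal choice of $F$, and is a king iff the piece comes from a small class. Then $G$ is a marked structure with at most $N^{5n^2s+1}\le2^{6n^2s^2}$ worlds.

Let $f$ send each world to its box and its label. By the above, $f$ has admissible fibres and maps every cell of $F$ onto the corresponding cell of $G$. Hence $f$ is a reduction, and sending choices to their pieces shows that $F$ fits $G$.

The valuation on $G$ that makes $p$ true at $(B,t)$ iff $p\in t$ pulls back to $V'$. By **L2**, some label omits $\varphi$, so $G$ refutes $\varphi$ by step (1). Finally, every valuation on $G$ pulls back along $f$ to an admissible one, which gives the last assertion. ∎

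A logic is *canonical* if its canonical frame validates it.

**Theorem 3.5 (All extensions).** *Let $n\ge1$ and $\mathbf{D3},\mathbf{D4}\in\mathsf X$, and let $L$ be any normal extension of $\mathsf{DS}_n\mathsf X$.*

*(a) Every $\varphi\notin L$ with $s$ subformulae is refutable in a choice structure that is a $\mathsf{DS}_n\mathsf X$-frame, validates $L$, and has at most $2^{6n^2s^2}$ worlds.*

*(b) From any formula $\varphi$ one can compute a first-order $\forall^*\exists^*\forall^*$-sentence that holds in a $\mathsf{DS}_n\mathsf X$-frame iff the frame validates $\varphi$.*

*(c) $L$ is canonical, and hence strongly complete for its frames.*

*(d) If $L=\mathsf{DS}_n\mathsf X\oplus\Gamma$ with $\Gamma$ finite, then membership in $L$ is in $\mathsf{coNEXP}$.*

*Proof.* (a) The formula $\varphi$ fails at some moment of the canonical model of $L$. Take the truth sets of formulae as the admissible sets of this moment. Since $L$ is closed under substitution, it holds under all admissible valuations, and Thm. 3.4 applies. If $\mathsf X$ contains **D2** or **D5**, then $\ominus_i\top\in L$. The quotient therefore has an ideal choice for each agent, and satisfies both conditions.

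(b) Compute, up to isomorphism, the finitely many marked structures with at most $2^{6n^2s^2}$ worlds in which $\varphi$ is refutable. By Thm. 3.4 and Lem. 3.3(a), a choice structure validates $\varphi$ iff it fits none of them. Express this by Lem. 3.3(b), and relativize the sentence to the moment of a universally quantified world.

(c) By (a), $L$ is the logic of the $\mathsf{DS}_n\mathsf X$-frames that validate it. By (b), this class is axiomatized by first-order sentences. Fine's theorem says that the logic of any such class is canonical ([12]; see [8, Ch. 5] for polymodal languages).

(d) To verify $\varphi\notin L$, guess a counter-model as in (a). Then check the fixed first-order correspondents of $\Gamma$, in time polynomial in the size of the model. ∎

The correspondents in (b) have the same quantifier alternation as **D5**. Since they are first-order, the general method of Dyckhoff and Negri [10] for turning frame conditions into labelled sequent rules becomes available for every principle.

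## 4 Ought-implies-Can without Closure under Choices

Throughout this section, $n\ge2$ and $\mathsf X\subseteq\{\mathbf{D2},\mathbf{D3},\mathbf{D5}\}$. Whether agent 1 does well may now depend on what agent 2 chooses. The bad combinations of choices form a graph, and descriptive OiC principles can speak about it.

### 4.1 Principles as Tests on Graphs

**Definition 4.1 (Violation graphs and tests).** The vertices of the *violation graph* $\mathcal G(w)$ are the choices of agents 1 and 2 at the moment of $w$. A 1-choice $r$ and a 2-choice $c$ are adjacent iff $r\cap c\not\subseteq R_{\otimes_1}(w)$.

*Graph formulae* are given by
$$\xi::=\top\mid A\mid\neg A\mid\xi\wedge\xi\mid\xi\vee\xi\mid\mathsf E\xi,$$
where the variables $A$ denote sets of vertices and $\mathsf E\xi$ says that some neighbor satisfies $\xi$. A *test* is a pair $\tau=(\xi,\eta)$ of graph formulae. A graph *passes* $\tau$ if, under some assignment, $\xi$ holds at some vertex and $\eta$ holds at all vertices.

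For $i\in\{1,2\}$, define a translation that commutes with the Boolean connectives by $A^i=[i]q_{A,i}$ and $(\mathsf E\xi)^i=\langle i\rangle(\neg p\wedge\xi^{3-i})$. The descriptive OiC principle associated with $\tau$ is
$$\mathsf{No}(\tau):=\otimes_1p\to\neg\big(\Diamond(\xi^1\vee\xi^2)\wedge\Box(\eta^1\wedge\eta^2)\big).$$

**Lemma 4.2.** *Let $w$ be a world of a $\mathsf{DS}_n$-frame and let $\tau=(\xi,\eta)$.*

*(a) If $\mathsf{No}(\tau)$ is false at $w$ under some valuation, then $\mathcal G(w)$ passes $\tau$. The witnessing assignment gives $A$ those $i$-choices throughout which $q_{A,i}$ holds.*

*(b) If $\mathcal G(w)$ passes $\tau$, then $\mathsf{No}(\tau)$ is false at $w$ under some valuation.*

*(c) If $w$ belongs to the canonical model of a normal extension of $\mathsf{DS}_n$, $\eta=\top$, and $\mathcal G(w)$ passes $\tau$, then some substitution instance of $\mathsf{No}(\tau)$ is false at $w$.*

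*Proof.* For a valuation $V$, let $\mathcal G_V$ have the vertices of $\mathcal G(w)$, with $r$ and $c$ adjacent iff $p$ fails somewhere in $r\cap c$. Use the assignment described in (a). By induction, $\zeta^i$ is true at a world of the moment iff $\zeta$ holds in $\mathcal G_V$ at the $i$-choice of that world. So the consequent of $\mathsf{No}(\tau)$ is false iff this assignment witnesses that $\mathcal G_V$ passes $\tau$.

(a) If $\otimes_1p$ holds, then $\mathcal G_V$ is a subgraph of $\mathcal G(w)$. Graph formulae remain true when edges are added.

(b) Put $V(p)=R_{\otimes_1}(w)$, and let $V(q_{A,i})$ be the union of the $i$-choices assigned to $A$.

(c) The truth of $\xi$ at a vertex is witnessed by a finite subgraph $H$. It persists in any graph containing $H$, under any assignment that is unchanged on $H$.

For each edge $rc$ of $H$, pick $u\in(r\cap c)\setminus R_{\otimes_1}(w)$ and a formula $\theta_u\notin u$ with $\otimes_1\theta_u\in w$. Substitute $\bigwedge_u\theta_u$ for $p$. The antecedent then holds at $w$, and $\mathcal G_V$ contains $H$.

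By Lem. 2.4, some Boolean combination of formulae $[i]\psi$ selects, among the finitely many $i$-choices in $H$, exactly those assigned to $A$. Substitute it for $q_{A,i}$. ∎

Every bipartite graph $H$ gives a frame $F(H)$. Add an isolated vertex to each side, obtaining sides $U_1$ and $U_2$. Take the single moment $U_1\times U_2$, with the rows as 1-choices, the columns as 2-choices, and one choice for every other agent. The 1-ideal worlds are the non-edges, and all worlds are ideal for the other agents.

The added row is wholly ideal, so $F(H)$ satisfies **D2**, **D3**, and **D5**. Its violation graph is $H$ together with the two isolated vertices.

We will also use the formula $\mathsf{Deg}_d=\bigwedge_{j\le d}\mathsf E(A_j\wedge\bigwedge_{l\neq j}\neg A_l)$, in the variables $A_1,\dots,A_d$. It holds at a vertex under some assignment iff that vertex has degree at least $d$.

### 4.2 An Undecidable Principle

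**Theorem 4.3.** *Let $n\geq2$ and $\mathbf{D4}\notin\mathsf X$. There is a descriptive OiC principle $\alpha$ such that it is undecidable which descriptive OiC principles $\alpha$ endorses over $\mathsf{DS}_n\mathsf X$.*

*Proof.* By the Markov–Post theorem [21], there is a monoid $M$ with generators $1,\dots,k$ and finitely many defining relations between non-empty words, in which equality of non-empty words is undecidable. Put $h=6k+3$.

*(1) The principles.* In any graph, write $x\to_ay$ if there is a walk $x,x',y',y$ with
$$\deg x\ge h,\qquad\deg x'\ge3a,\qquad\deg y'\ge h-3a,\qquad\deg y\ge h.$$
Let $Q_a$ be the composition of $\to_a$ with itself. For a word $\mathbf u$, let $Q_{\mathbf u}$ be the composition of the relations $Q_a$ along $\mathbf u$. A $(\mathbf u,\mathbf v)$-*fork* at $x$ consists of vertices $y\neq z$ with $xQ_{\mathbf u}y$ and $xQ_{\mathbf v}z$. Put
$$\mathsf{Arr}_a(\zeta)=\mathsf{Deg}_h\wedge\mathsf E\big(\mathsf{Deg}_{3a}\wedge\mathsf E(\mathsf{Deg}_{h-3a}\wedge\mathsf E(\mathsf{Deg}_h\wedge\zeta))\big).$$
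If this formula holds at $x$, then $x\to_ay$ for some $y$ satisfying $\zeta$.

Let $\mathsf{Step}_{\mathbf u}(\zeta)$ be obtained by nesting two copies of $\mathsf{Arr}_a$ for each successive letter $a$ of $\mathbf u$. Put $\mathsf{Fork}_{\mathbf u,\mathbf v}=\mathsf{Step}_{\mathbf u}(B)\wedge\mathsf{Step}_{\mathbf v}(\neg B)$. In every test below, each occurrence of $\mathsf{Deg}$ has its own variables. Thus $\mathsf{Fork}_{\mathbf u,\mathbf v}$ holds at $x$ under some assignment iff there is a $(\mathbf u,\mathbf v)$-fork at $x$.

Let $\mathcal R$ consist of the defining relations and the pairs $(a,a)$ for all generators $a$. Let $\alpha$ be the descriptive principle equivalent to $\bigwedge_{(\mathbf u,\mathbf v)\in\mathcal R}\mathsf{No}(\mathsf{Fork}_{\mathbf u,\mathbf v},\top)$, and put
$$\beta_{\mathbf u,\mathbf v}=\mathsf{No}\Big(S\wedge\mathsf{Fork}_{\mathbf u,\mathbf v},\ \ \neg S\vee\bigwedge_a\mathsf{Arr}_a(S)\Big).$$
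We show that, for non-empty words, $\alpha$ endorses $\beta_{\mathbf u,\mathbf v}$ iff $\mathbf u=\mathbf v$ in $M$.

*(2) Equal words.* Suppose that $\beta_{\mathbf u,\mathbf v}\notin\mathsf{DS}_n\mathsf X\oplus\alpha$, so that it is false at some world $w$ of the canonical model. By Lem. 4.2(a), $\mathcal G(w)$ has a set $S$ of vertices, each of which has a $\to_a$-successor in $S$ for every $a$. Moreover, there is a $(\mathbf u,\mathbf v)$-fork at a member of $S$.

By Lem. 4.2(c), $\mathcal G(w)$ has no fork for any pair in $\mathcal R$. The absence of $(a,a)$-forks makes each $Q_a$ a partial function, which is therefore total on $S$ with values in $S$. The absence of the other forks says that these functions satisfy the defining relations. So $M$ acts on $S$. As $\mathbf u$ and $\mathbf v$ act differently, they are distinct in $M$.

*(3) Distinct words.* We build a graph $H$ whose *main vertices* are the elements of $M\times\{0,1\}$, each with $h$ pendant leaves. For every $m\in M$ and generator $a$, add an *$a$-link* from $(m,0)$ to $(m,1)$ and another from $(m,1)$ to $(ma,0)$.

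An $a$-link from $x$ to $y$ is a path $x,x',y',y$ with fresh inner vertices, where $x'$ carries $3a$ leaves and $y'$ carries $h-3a$ leaves. Links have odd length and switch the second coordinate, so $H$ is bipartite.

The vertices of degree at least $h$ are exactly the main ones. A walk of length three between main vertices traverses a link. A $b$-link traversed forwards witnesses $\to_a$ iff $3b+2\ge3a$ and $h-3b+2\ge h-3a$, that is, iff $a=b$. Traversed backwards it never does, since $3b+2\le3k+2<h-3a$.

Hence $Q_a$ is the function $(m,e)\mapsto(ma,e)$ on main vertices. There are no forks for pairs in $\mathcal R$, so $F(H)$ validates $\alpha$ by Lem. 4.2(a).

Now let $\mathbf u\neq\mathbf v$ in $M$. There is then a $(\mathbf u,\mathbf v)$-fork at $(1_M,0)$. Assign the main vertices to $S$. Number the leaves at each vertex and, in each occurrence of $\mathsf{Deg}$ within $\bigwedge_a\mathsf{Arr}_a(S)$, assign to the $j$-th variable all leaves numbered $j$. This shows that the violation graph of $F(H)$ passes the test of $\beta_{\mathbf u,\mathbf v}$. By Lem. 4.2(b), $F(H)$ refutes $\beta_{\mathbf u,\mathbf v}$. ∎

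### 4.3 Principles without Adequate Frame Conditions

**Theorem 4.4.** *Let $n\geq2$ and $\mathbf{D4}\notin\mathsf X$. (a) Some descriptive OiC principle has no first-order correspondent on $\mathsf{DS}_n\mathsf X$-frames. (b) For some descriptive OiC principle $\alpha$, the logic $\mathsf{DS}_n\mathsf X\oplus\alpha$ is Kripke incomplete.*

*Proof.* Let $C$ be a finite directed graph, whose vertices we call colors. Let $\tau_C=(\xi_C,\eta_C)$, where
$$\xi_C=\bigvee_cA_c,\qquad\eta_C=\bigwedge_{c\ne d}(\neg A_c\vee\neg A_d)\wedge\bigwedge_c\Big(\neg A_c\vee\mathsf E\bigvee_{c\to d}A_d\Big).$$
We use the directed 4-cycle $C_4$ and the graph $C_{3,5}$, which consists of a directed 3-cycle and a directed 5-cycle sharing one vertex.

If $\eta_C$ holds everywhere, each colored vertex starts an infinite walk whose colors follow the arrows of $C$. This walk never immediately retraces an edge, since neither color graph has a closed walk of length two. Conversely, any graph containing a ray passes both tests.

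(a) By the preceding observation and Lem. 4.2(a), $\mathsf{No}(\tau_{C_4})$ is valid on $F(H)$ for every finite path $H$. If it had a first-order correspondent, compactness would give a $\mathsf{DS}_n\mathsf X$-frame validating it in which some violation graph contains a ray. This contradicts Lem. 4.2(b).

(b) Write $B'_j$ for $B_j\wedge\bigwedge_{l\ne j}\neg B_l$, where $j,l\in\{0,\dots,4\}$. Let $\alpha$ be the descriptive principle equivalent to $\mathsf{No}(\mathsf{Deg}_3,\top)\wedge\mathsf{No}(\tau_{C_{3,5}})$, and put
$$\beta=\mathsf{No}\big(\xi_{C_4}\wedge B'_0\wedge\mathsf E(B'_1\wedge\mathsf E(B'_2\wedge\mathsf E(B'_3\wedge\mathsf EB'_4))),\ \eta_{C_4}\big).$$

First, every frame for $\mathsf{DS}_n\mathsf X\oplus\alpha$ validates $\beta$. Such a frame is a $\mathsf{DS}_n$-frame, since the formulae in the proof of Lem. 2.4 define **C1**–**C3** and **D1**. By Lem. 4.2(b), its violation graphs have degree at most two and do not pass $\tau_{C_{3,5}}$.

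If $\beta$ failed, some component with at least five vertices would carry an infinite walk colored along $C_4$. That component contains a ray or is a cycle whose length is divisible by four, and so is at least eight. Every number from eight onwards is a sum of threes and fives. In both cases, the graph passes $\tau_{C_{3,5}}$, a contradiction.

Second, $\beta\notin\mathsf{DS}_n\mathsf X\oplus\alpha$. Let $H$ be the ray $2,3,4,\dots$, and use $0$ and $1$ as the added vertices of $F(H)$. Color each $j\ge2$ with $j\bmod4$, and assign $\{j+2\}$ to $B_j$. The valuation from Lem. 4.2(b) gives a model refuting $\beta$.

This model is first-order definable in $\mathbb N$ with its order and the residue classes modulo 4. Hence so are all its truth sets. By quantifier elimination, every subset of $\mathbb N$ definable in that structure is eventually periodic with period 4.

Suppose that a substitution instance of $\alpha$ fails in this model. No vertex has degree three. So, by Lem. 4.2(a), the graph passes $\tau_{C_{3,5}}$ under an eventually 4-periodic assignment. The resulting infinite walk runs outwards along the ray, and far enough out $j$ and $j+4$ have the same color. But $C_{3,5}$ has no closed walk of length four.

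The formulae all of whose substitution instances are true throughout the model thus form a normal extension of $\mathsf{DS}_n\mathsf X$ that contains $\alpha$ but not $\beta$. ∎

## 5 A Formal Analysis of Endorsement

### 5.1 A Dichotomy for Deontic STIT Logics

**Theorem 5.1 (Dichotomy).** *For $n\ge2$, the following are equivalent:*

1. *$\mathbf{D3},\mathbf{D4}\in\mathsf X$.*
2. *Every normal extension of $\mathsf{DS}_n\mathsf X$ has the finite model property.*
3. *Every normal extension of $\mathsf{DS}_n\mathsf X$ is canonical.*
4. *Every normal extension of $\mathsf{DS}_n\mathsf X$ is Kripke complete.*
5. *Every formula has a first-order correspondent on $\mathsf{DS}_n\mathsf X$-frames.*
6. *$\mathsf{DS}_n\mathsf X\oplus\alpha$ is decidable for every formula $\alpha$.*

*Proof.* By Thm. 3.5, statement 1 implies the others. Each of 2 and 3 implies 4. If $\mathbf{D4}\notin\mathsf X$, then 4–6 fail by Thms. 4.3 and 4.4. It remains to refute 4–6 when $\mathbf{D3}\notin\mathsf X$, which only requires importing known results.

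Let $t$ erase $\Box$ and $[i]$, and turn each $\otimes_i$ into the box of a unimodal language. A preorder becomes a $\mathsf{DS}_n\mathsf X$-frame if we use it for every $R_{\otimes_i}$ and take $R_\Box$ and $R_{[i]}$ to be the identity. Hence $t$ maps $\mathsf{DS}_n\mathsf X$ into $\mathsf{S4}$.

For a normal extension $\Lambda$ of $\mathsf{S4}$, let $\Lambda^*$ extend $\mathsf{DS}_n\mathsf X$ by $p\leftrightarrow\Box p$, $p\leftrightarrow[i]p$, $\otimes_ip\leftrightarrow\otimes_1p$, and the axioms of $\Lambda$ for $\otimes_1$. Then $\varphi\in\Lambda^*$ iff $t(\varphi)\in\Lambda$. Moreover, the frames for $\Lambda^*$ are exactly the frames obtained as above from frames for $\Lambda$.

Some such $\Lambda$ is Kripke incomplete [11]. Some is finitely axiomatizable and undecidable, by a result of Shehtman (see [9, Ch. 16]). Finally, the frames for the finitely axiomatizable logic $\mathsf{Grz}$ are not first-order definable [9]. ∎

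### 5.2 The Complexity of Endorsement

For descriptive principles, **D3** is not needed for decidability.

**Lemma 5.2.** *Let $\mathbf{D4}\in\mathsf X$ and $\mathbf{D3}\notin\mathsf X$, and let $\Gamma\cup\{\beta\}$ consist of descriptive OiC principles. Then $\Gamma$ endorses $\beta$ over $\mathsf{DS}_n\mathsf X$ iff it does so over $\mathsf{DS}_n\{\mathbf{D3},\mathbf{D4}\}$.*

*Proof.* Suppose that endorsement fails over the latter logic. By Thm. 3.5, some choice structure validates $\Gamma$ and refutes $\beta$. Form a frame whose two moments are copies of it. At each moment, let the $i$-ideal worlds be the original ones together with the entire other moment.

This frame satisfies **D2**, **D4**, and **D5**. It validates $\Gamma$, since antecedents have become stronger and consequents only concern the current moment. It refutes $\beta$: use the refuting valuation on one moment and make $p$ true throughout the other.

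Conversely, let $\beta=\otimes_ip\to\chi$ be false at a moment of the canonical model of $\mathsf{DS}_n\mathsf X\oplus\Gamma$. Turn this moment into a choice structure $F$ as follows. Put $\delta_i=[i]p$ and $\delta_j=\top$ for $j\ne i$, and let the $j$-ideal worlds be those satisfying $\delta_j$. As admissible sets, take the restrictions of canonical truth sets to the moment. Then $\beta$ remains false in $F$. By **D1** and **D4**, each $\otimes_j\delta_j$ is true throughout the moment in the canonical model.

Let $\otimes_jp\to\chi'$ belong to $\Gamma$. Suppose that its antecedent holds in $F$ under an admissible valuation, given by a substitution $\sigma$. Then $\sigma(p)$ and $\sigma(p)\vee\delta_j$ agree on the moment. Let $\sigma'$ be $\sigma$ with the value at $p$ changed to the latter formula.

In the canonical model, $\otimes_j\sigma'(p)$ holds throughout the moment, and so does $\sigma'(\chi')$. As $\chi'$ has no deontic operators, $\chi'$ holds throughout $F$ under the given valuation. Thus $\Gamma$ holds in $F$ under all admissible valuations. Thm. 3.4 yields a choice structure that validates $\Gamma$ and refutes $\beta$. ∎

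**Theorem 5.3 (Endorsement).** *For each fixed $n\ge2$, the endorsement problem of $\mathsf{DS}_n\mathsf X$ is classified as follows.*

| | Arbitrary formulae | Descriptive OiC principles |
|---|---|---|
| $\mathbf{D3},\mathbf{D4}\in\mathsf X$ | $\mathsf{coNEXP}^{\mathsf{NP}}$-complete | $\mathsf{coNEXP}^{\mathsf{NP}}$-complete |
| $\mathbf{D4}\in\mathsf X$, $\mathbf{D3}\notin\mathsf X$ | undecidable | $\mathsf{coNEXP}^{\mathsf{NP}}$-complete |
| $\mathbf{D4}\notin\mathsf X$ | undecidable | undecidable |

*Proof.* The undecidability claims follow from Thms. 4.3 and 5.1. By Lem. 5.2, only the first row remains.

To verify that $\Gamma$ does not endorse $\beta$, guess an exponential counter-model to $\beta$ as in Thm. 3.5(a). Then use one query to an $\mathsf{NP}$ oracle to confirm that no valuation on its frame refutes $\Gamma$. The lower bound is proved in App. A. ∎

### 5.3 The Number of Extensions

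Let $\mathsf{STIT}_n$ be the fragment of $\mathsf{DS}_n$ without deontic operators.

**Theorem 5.4.** *(a) For every $n\geq1$, each normal extension of $\mathsf{STIT}_n$ in its own language is finitely axiomatizable and decidable. (b) For $n\ge2$, Horty's logic has $2^{\aleph_0}$ normal extensions.*

*Proof.* See App. B. ∎

Part (a) extends the theorem of Bezhanishvili and Hodkinson [7] from two agents to any number. Part (b) shows that this theorem does not survive the addition of obligations. It also shows that the finiteness of $\Gamma$ in Thm. 3.5(d) cannot be dropped.

## 6 Conclusion

We have studied what happens when arbitrary principles are added to the deontic STIT logics of [5]. Over Horty's logic, every principle has a computable frame condition, its logic is complete for small frames satisfying that condition, and its commitments are decidable. With two or more agents, these guarantees hold exactly for the logics with **D3** and **D4**. For descriptive OiC principles, the decidability of endorsement then depends on **D4** alone.

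Two questions remain. First, the principles of Sect. 4 use auxiliary atoms. We have not determined whether endorsement without **D4** is decidable for descriptive principles in the single atom $p$. Second, Thm. 3.5(b) obtains correspondents by enumeration. A direct method producing short frame conditions would be needed to combine our results with practical proof-search as in [17].

## Appendix A: The Lower Bound

Let $\mathbf{D3},\mathbf{D4}\in\mathsf X$. We reduce the following problem to non-endorsement. The input is a circuit that, given the binary index of a clause, outputs that clause of a 3-CNF $\Phi$ with variables $Y\cup Z$. The question is whether some assignment to $Y$ leaves $\Phi$ unsatisfiable. This is the succinct form of the standard $\Sigma^p_2$-complete problem, and it is $\mathsf{NEXP}^{\mathsf{NP}}$-complete (see [13]).

**Hypergraphs.** Take as vertices all literals and a further vertex $o$. Take the edges $\{v,\neg v\}$ for all variables $v$, and $\{o,l_1,l_2,l_3\}$ for all clauses. For each $y\in Y$, add one edge that may be selected to be either $\{o,y\}$ or $\{o,\neg y\}$.

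Read the color of $o$ as 'false'. The hypergraph then has a 2-coloring without monochromatic edges iff $\Phi$ is satisfiable with the selected literals true.

Add unused vertices and repeat an edge $\{v,\neg v\}$ until there are $2^m$ vertices and $2^m$ edges. In polynomial time we obtain a circuit that computes, from an edge number and a selection bit, four not necessarily distinct vertices forming that edge. The question is now whether some selection gives a hypergraph that is not 2-colorable.

**Formulae.** Call 1-choices rows and 2-choices columns. Barred letters are $m$-tuples of atoms, read as numbers modulo $2^m$. Let $\mathsf{Con}_i(\bar z)$ be the conjunction of $\Box([i]z\vee[i]\neg z)$ over the atoms $z$ of $\bar z$, and define $\mathsf{Con}_\Box$ analogously. With further atoms $b$, $r$, and $t$, put
$$\begin{aligned}
\mathsf{Num}&=\mathsf{Con}_1(\bar x)\wedge\mathsf{Con}_2(\bar y)\wedge\Box\big(\langle1\rangle(\bar y=\bar x)\wedge\langle2\rangle(\bar x=\bar y+1)\big),\\
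\mathsf{Two}(\bar e)&=\langle2\rangle(\bar x=\bar e\wedge r)\wedge\langle2\rangle(\bar x=\bar e\wedge\neg r),\\
\mathsf{Dup}_i(\bar z)&=\mathsf{Con}_\Box(\bar d)\wedge\Diamond(\bar z=\bar d\wedge[i]r)\wedge\Diamond(\bar z=\bar d\wedge\neg[i]r),\\
\mathsf{Col}&=\mathsf{Con}_1(t)\wedge\mathsf{Con}_2(\bar e)\wedge\mathsf{Con}_2(\bar f)\\
&\quad\wedge\Box\big(\mathsf{Two}(\bar e)\wedge\mathsf{Two}(\bar f)\wedge\langle2\rangle(\bar x=\bar e\wedge t)\wedge\langle2\rangle(\bar x=\bar f\wedge\neg t)\big),\\
\theta_1&=\mathsf{Num}\wedge(\mathsf{Dup}_1(\bar x)\vee\mathsf{Dup}_2(\bar y)\vee\mathsf{Col}),\\
\theta_2&=\mathsf{Num}\wedge\mathsf{Con}_2(b)\wedge\Box\Big(\mathsf{Gates}\wedge\bigwedge_{j\le4}\mathsf{Two}(\bar e_j)\Big).
\end{aligned}$$
Here $\mathsf{Gates}$ uses one atom per gate to say that the circuit outputs $\bar e_1,\dots,\bar e_4$ on input $(\bar y,b)$. All these formulae have polynomial size. The counter $\mathsf{Num}$ (cf. [19]) says that $\bar x$ numbers the rows, $\bar y$ numbers the columns, and all $2^m$ numbers occur on both sides.

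Take the descriptive principles $\alpha=\otimes_1p\to\neg\theta_1$ and $\beta=\otimes_1p\to\neg\theta_2$, with $p$ fresh. (The obligation plays no essential role here.) By Thm. 3.5(a), $\alpha$ fails to endorse $\beta$ iff there is a finite choice structure $F$, satisfying $\mathsf X$, in which $\theta_2$ is satisfiable and $\theta_1$ is not.

**Correctness.** Let $\mathcal H(F)$ be the hypergraph on the rows of $F$ with one edge for each column, consisting of the rows that meet it in at least two worlds. If $F$ has exactly $2^m$ rows and $2^m$ columns, then $\mathsf{Num}$ forces both numberings to be bijective. In that case the $\mathsf{Dup}$ disjuncts fail, and $\theta_1$ is satisfiable iff $\mathcal H(F)$ is 2-colorable.

Suppose that $\theta_2$ is satisfiable in $F$ and $\theta_1$ is not. Then $F$ has at least $2^m$ rows and columns. It has no more, as otherwise $\mathsf{Num}$ could be satisfied together with a $\mathsf{Dup}$ disjunct. So $\mathcal H(F)$ is not 2-colorable. By $\theta_2$, each of its edges includes the corresponding edge of the hypergraph selected by $b$. That hypergraph is therefore not 2-colorable either.

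Conversely, given such a selection, take $2^m$ rows and $2^m$ columns. Put two worlds in a cell if the vertex belongs to the edge, and one otherwise. Give all other agents a single choice and make every choice ideal. Then $\theta_2$ is satisfiable and $\theta_1$ is not. ∎

## Appendix B: Proof of Theorem 5.4

**(a)** The logic $\mathsf{STIT}_n$ is finitely axiomatizable [2, Ch. 17]. The proof of Thm. 3.5(a) applies to its extensions if we declare all choices ideal. So each extension has the exponential finite model property, and is decidable if finitely axiomatizable.

If some extension were not finitely axiomatizable, there would be a strictly ascending chain $L_0\subset L_1\subset\cdots$ of extensions. Choose finite structures $F_k$ validating $L_k$ but not $L_{k+1}$. Then $F_l$ does not reduce to $F_k$ for any $k<l$. Passing to a subsequence, we may assume that each agent's number of choices is constant or strictly increasing.

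Suppose that it increases for two agents, say 1 and 2, and let $K=|F_0|$. For large $l$, we can map the $i$-choices of $F_l$ onto those of $F_0$ for every $i$. For $i=1,2$, we can also tag them with residues modulo $K$ so that every residue occurs in each fibre.

List each cell of $F_0$ as $w_0,\dots,w_{K-1}$, with repetitions. Send a cell of $F_l$ with tags $a$ and $b$ to the world $w_{(a+b)\bmod K}$ of its image cell. As in step (4) of Thm. 3.4, each choice is mapped onto its image. This is a reduction, a contradiction.

Otherwise, all agents but one, say agent 1, have a constant number of choices. We argue along the lines of [7]. Each 1-choice is described by the vector in $\mathbb N^d$ of the sizes of its cells, for a fixed $d$.

By Dickson's and Higman's lemmas [15], finite lists of such vectors are well-quasi-ordered under injective domination. By Dickson's lemma and Maclagan's theorem that antichains of monomial ideals are finite [18], the upward closed subsets of $\mathbb N^d$ are well-quasi-ordered under $\supseteq$.

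A product of two well-quasi-orders is a well-quasi-order. So there are $k<l$ such that the vectors of $F_k$ are dominated by distinct vectors of $F_l$, and every vector of $F_l$ dominates one of $F_k$. This gives a surjection from the 1-choices of $F_l$ to those of $F_k$ that never increases the size of a cell. Mapping cells onto cells yields a reduction, again a contradiction.

**(b)** For $m\ge1$, let $F_m$ have rows $r_0,\dots,r_m$, columns $c_0,\dots,c_m$, and one choice for every other agent. All choices except $c_0$ are ideal. For $j<m$, the cells $r_j\cap c_j$ and $r_j\cap c_{j+1}$ have two worlds. The cell $r_m\cap c_m$ has three, and all others have one.

Suppose that $f$ reduces $F_m$ to $F_l$ with $l\neq m$. Counting rows gives $l<m$. Only a non-ideal column can be mapped to $c_0$, so $c_0$ is its only preimage.

Observe that if $c'$ is the only column mapped to $c$, and $r'$ is mapped to $r$, then $f$ maps $r'\cap c'$ onto $r\cap c$. The same holds with rows and columns exchanged. Inductively, along the sequence $c_0,r_0,c_1,r_1,\dots,c_l,r_l$, each choice is therefore its own only preimage. Indeed, a preimage must meet the preceding choice in at least two worlds, and the only other candidate, if any, has already been used. But then the two-world cell $r_l\cap c_l$ of $F_m$ is mapped onto a three-world cell, which is impossible.

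Since $\Box$ is a universal modality on choice structures, each $F_l$ has a Jankov–Fine formula $J_l$, which is refutable in a choice structure iff that structure reduces to $F_l$ [8,9]. Hence $F_m$ validates $J_l$ iff $l\neq m$. Distinct sets of the formulae $J_l$ thus axiomatize distinct extensions of Horty's logic. ∎
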